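\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\one}{\boldsymbol{\iota}}

\begin{document}

\title{Identifying the Welfare Cost of Private Information in Linear-Quadratic Cournot Oligopoly from Variation in Market Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a Cournot oligopoly in which the analyst does not know what firms know about their rivals' costs. Demand is linear, costs are strictly convex and quadratic, and first-order conditions hold with equality. Each firm knows its own cost and a random demand intercept that is uncorrelated with costs. Apart from moment conditions, the joint distribution of costs and signals is arbitrary. We show that if market size is exogenous and takes infinitely many values, in however narrow a range, then demand, conduct, and the welfare cost of private information are point identified. Under a nonnegativity condition, so is the joint distribution of costs. When firms have the same cost curvature and conduct, two sizes reveal whether the welfare cost is zero, finitely many sizes give explicit bounds, and a continuum of sizes permits estimation at a polynomial rate with an optimal exponent. Point identification extends to analytic nonlinear demand and costs under diagonal dominance, with bounded shocks and a demand shock independent of costs.
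\medskip\\
\textbf{JEL classification:} C14, C57, D43, D82, L13.
\smallskip\\
\textbf{Keywords:} Cournot Oligopoly, Information Structure, Market Size, Identification, Welfare.
\end{abstract}

\section{Introduction}

Competition allocates production well only if firms respond to one another's costs. A firm that cannot see that a rival has become more efficient does not make room for it, and Vives (2002) shows that the resulting loss can exceed the loss from market power. Aryal and Zincenko (2021), henceforth AZ, take this question to data. They identify a Cournot model in which firm-specific costs are independent and entirely private, and they estimate that private information raises the deadweight loss in the crude-oil market by about 16\%.

Such an estimate measures the cost of an information structure that the analyst has assumed. In practice, costs are correlated, some of them leak, and some firms are better informed than others. AZ close by suggesting that their informational assumption be relaxed, for instance through Bayes correlated equilibrium. The known price of doing so is partial identification (Bergemann and Morris, 2013; Magnolfi and Roncoroni, 2023). For the welfare question the difficulty is severe. Once costs may be correlated, the prices and outputs in markets of a given size can always be attributed to fully informed firms, for which the welfare cost of private information is zero.

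Our main contribution is to show that variation in market size removes this difficulty. We keep the linear demand and quadratic costs of AZ, with strictly increasing marginal costs and interior outputs. Each firm knows its own cost and the demand intercept, which is uncorrelated with costs. We allow unknown firm-specific conduct, any dependence among costs, and any signals about rivals. Suppose that market size is independent of shocks and signals and takes infinitely many values. Then demand, conduct, the covariance matrix of costs, the accuracy of each firm's price forecast, and the welfare cost of private information are all point identified. If costs are bounded below and outputs remain nonnegative in all larger markets, the whole distribution of costs is identified too (Theorem~\ref{thm:id}). The observed sizes may lie in an arbitrarily short interval.

Our strategy rests on the fact that market size changes how much a firm cares about its rivals without changing what it knows about them. Equilibrium output is the resolvent of a fixed self-adjoint operator, evaluated at a point that moves with size. When firms have the same cost curvature and conduct, everything that matters for expected surplus is summarized by one measure on $[0,n]$, where $n$ is the number of firms. We call it the \emph{information spectrum}. Complete information puts its mass at $0$ and $n$, and the AZ model puts it at $1$ and $n$. Each market size reveals two integrals of this measure.

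In that case we also determine what limited data can achieve. Two sizes reveal whether the welfare cost is zero. With $m$ sizes in a fixed compact range, we obtain bounds whose \emph{ratio} tends to one geometrically in $m$, uniformly over information structures (Theorem~\ref{thm:bounds}). With a continuum of sizes and bounded fourth moments, a linear program estimates the welfare cost from $T$ markets at the rate $T^{-\gamma/2+o(1)}$, for an explicit $\gamma\in(0,1)$, and no estimator has a better exponent (Theorem~\ref{thm:rate}). Finally, we extend point identification to unknown analytic demand and cost functions, under diagonal dominance and with bounded shocks and a demand shock independent of costs (Theorem~\ref{thm:nonlinear}).

Our article is related to three strands of research. The first is identification with weak assumptions on information. Bergemann, Brooks, and Morris (2022) bound counterfactuals while holding a latent information structure fixed, as we do. The closest work is Miyashita (2026). In a Gaussian game with a continuum of agents, he uses the joint distribution of actions and the state to identify a canonical information structure, and he obtains lower bounds for the true one. We do not observe costs or assume normality, and we obtain point identification by comparing several payoff environments. Grieco (2014) separates public from private shocks in discrete games within a specified family of information structures. Hsu et al.\ (2026) test for monotone strategies in Bayesian games, including Cournot.

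The second strand identifies conduct from rotations of demand and changes in market size (Bresnahan, 1982; Lau, 1982; Berry and Haile, 2014). Our conduct step is of that kind. What we add is that the same variation identifies the informational part of the welfare loss.

The third strand supplies our tools. Solving quadratic Bayesian games in a Hilbert space goes back to Radner (1962); see also Ui (2016), Lambert, Martini, and Ostrovsky (2018), Miyashita and Ui (2024), and, for operators that iterate expectations, Golub and Morris (2017). The idea of encoding an unknown structure in a spectral measure comes from the theory of composite materials (Bergman, 1978; Milton, 1981; Golden and Papanicolaou, 1983), where Cherkaev (2001) recovers the measure from responses over a range of frequencies. Quadrature bounds for such measures are classical (Golub and Meurant, 2010). Power laws for analytic continuation are studied by Trefethen (2020) and Grabovsky and Hovsepyan (2021), and the reconstruction of Stieltjes functions by Grabovsky (2022).

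Section~\ref{sec:model} presents the model, Section~\ref{sec:id} the identification results, and Section~\ref{sec:est} the estimator. Section~\ref{sec:disc} treats nonlinear primitives and discusses the assumptions, and Section~\ref{sec:conc} concludes. Proofs are in Appendix~A.

\medskip
\noindent{\bf Notation.} Vectors are in boldface. For $\bx\in\mathbb R^n$, we write $x^+=\sum_i x_i$ and $|\bx|^2=\sum_i x_i^2$. The vector of ones is $\one$, the mean of $X$ is $\mu_X$, and $\delta_k$ is the unit mass at $k$. A scalar added to an operator stands for that multiple of the identity.

\section{Model}\label{sec:model}

In this section, we describe the game and characterize its equilibrium for an arbitrary information structure. There are $n\geq2$ firms that sell a homogeneous good. As in AZ, a market with $M$ consumers has inverse demand
\begin{equation}
P=U-\beta Q^+,\qquad \beta=\tilde\beta/M, \label{eq:demand}
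\end{equation}
where $U$ is a demand shock. Firm $i$'s cost of producing $q$ is $V_iq+\lambda_iq^2/2$. Any common cost shock is included in $V_i$.

Before choosing its output, firm $i$ observes $M$, $U$, $V_i$, and a signal $S_i$ with values in an arbitrary measurable space. Let $\E_i$ denote expectation given this information. Outputs satisfy
\begin{equation}
\E_i[P]-\vartheta_i\beta Q_i=V_i+\lambda_iQ_i,\qquad i=1,\dots,n, \label{eq:foc}
\end{equation}
where $\vartheta_i$ is a conduct parameter. Bayesian Cournot-Nash equilibrium corresponds to $\vartheta_i=1$ and price taking to $\vartheta_i=0$. We call a square-integrable solution of (\ref{eq:foc}) an equilibrium. As is common in linear models of information sharing, we do not impose sign constraints on outputs. A solution that is nonnegative is also an equilibrium when they are imposed.

\begin{assumption}\label{as:basic}
\begin{enumerate}[label=(\roman*)]
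\item Market size $M$ is independent of $(U,\bV,\mathbf S)$, whose distribution is common knowledge among firms. The smallest point of the support of $M$ is $\underline M>0$.
\item $\tilde\beta>0$, and $\lambda_i>0$ and $\vartheta_i\geq0$ for every $i$.
\item $U$ and $\bV$ have finite variances, $\var(U)>0$, and $\cov(U,V_i)=0$ and $\mu_U>\mu_{V_i}$ for every $i$.
\end{enumerate}
\end{assumption}

Part (i) is our exclusion restriction. Part (iii) contains the orthogonality condition that AZ also use. Nothing further is assumed about signals. They may be public or private, of any dimension, and informative about rivals' costs and rivals' signals.

Let $\mathcal H$ be the Hilbert space of random vectors $\bx$ such that $x_i$ is a square-integrable function of $(U,V_i,S_i)$, with inner product $\langle\bx,\mathbf y\rangle=\sum_i\E[x_iy_i]$ and norm $\|\cdot\|$. Define
\begin{equation*}
K\bx=(\E_1[x^+],\dots,\E_n[x^+]).
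\end{equation*}
This operator depends on the information structure but not on $M$. Write $\bY=U\one-\bV$, $\Lambda=\mathrm{diag}(\lambda_i)$, and $\Theta=\mathrm{diag}(\vartheta_i)$.

\begin{lemma}\label{lem:eq}
Under Assumption~\ref{as:basic}, $K$ is self-adjoint and $0\leq K\leq n$. For every $\beta\geq0$ there is a unique equilibrium,
\begin{equation*}
\bQ(\beta)=[\Lambda+\beta(\Theta+K)]^{-1}\bY .
\end{equation*}
Around every $\beta\geq0$, it is given by a power series that converges in $\mathcal H$.
\end{lemma}

Expected total surplus is $TS=\E[\sum_i(Y_iQ_i-\lambda_iQ_i^2/2)-\beta(Q^+)^2/2]$. Multiplying (\ref{eq:foc}) by $Q_i$ and taking expectations eliminates $\bY$:
\begin{equation}
TS=\sum_i\Big(\frac{\lambda_i}{2}+\vartheta_i\beta\Big)\E[Q_i^2]+\frac{\beta}{2}\E[(Q^+)^2]. \label{eq:ts}
\end{equation}
If every firm observed all costs and conduct were unchanged, outputs would be $[\Lambda+\beta(\Theta+\one\one')]^{-1}\bY$. Let $TS^c$ be the corresponding surplus. The \emph{welfare cost of private information} at size $M$ is $L(M)=TS^c-TS$.

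\section{Identification}\label{sec:id}

The analyst knows the joint distribution of $(M,P,\bQ)$. A \emph{structure} consists of the parameters $(\tilde\beta,\Lambda,\Theta)$ and the distribution of $(U,\bV,\mathbf S)$. An object is identified if it takes the same value in all structures that satisfy the stated assumptions and generate the same data.

We first sketch why size matters. An analyst who knew the parameters and assumed complete information would impute to firm $i$ the cost
\begin{equation}
\hat V_i=P-(\lambda_i+\vartheta_i\beta)Q_i=V_i+(P-\E_i[P]). \label{eq:imputed}
\end{equation}
The forecast error has mean zero and is uncorrelated with $U$. Hence, if only one size is observed, the complete-information structure with costs $\hat\bV$ satisfies Assumption~\ref{as:basic} and reproduces the data exactly.

Now consider two Cournot firms with a common $\lambda$, whose costs are private, independent of each other and of $U$, and have variance $\sigma^2$. A direct calculation gives
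\begin{equation*}
\var(\hat V_i)=\sigma^2\left[1+\Big(\frac{\beta}{\lambda+2\beta}\Big)^2\right].
\end{equation*}
The imputed costs are less dispersed in larger markets, although the true costs are not. Thus complete information cannot explain two sizes at once. Our task is to extract the size of the forecast errors from this pattern without knowing their form.

\subsection*{Demand, Cost, and Conduct Parameters}

Let $a_i=\beta/(\lambda_i+\vartheta_i\beta)$. Taking expectations in (\ref{eq:demand}) and (\ref{eq:foc}) gives
\begin{equation}
\tilde\beta\,\E[Q^+/M\mid M]=\frac{\sum_ia_i(\mu_U-\mu_{V_i})}{1+\sum_ia_i}. \label{eq:mean}
\end{equation}
The right-hand side is a rational function of $\beta$ that vanishes at zero and is positive for $\beta>0$. It is therefore not constant on any infinite set of sizes. If the firms have the same $(\lambda_i,\vartheta_i)$, it is strictly monotone, and two sizes suffice. In either case, $\tilde\beta$ is the only number $c$ for which $\E[P+cQ^+/M\mid M]$ is constant. This identifies $\tilde\beta$, and we recover $U=P+\beta Q^+$.

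Because firms observe $U$, taking covariances with $U$ in (\ref{eq:foc}) yields
\begin{equation}
\cov(P,U\mid M)=(\lambda_i+\vartheta_i\beta)\,\cov(Q_i,U\mid M). \label{eq:cov}
\end{equation}
Together with (\ref{eq:demand}), this implies $\cov(P,U\mid M)=\var(U)/(1+\sum_ia_i)>0$. So $\lambda_i+\vartheta_i\beta$ is identified at each observed size, and two sizes separate $\lambda_i$ from $\vartheta_i$. Neither step depends on the signals.

\subsection*{Distribution of Costs and Welfare}

At $\beta=0$ firms do not interact, and $\bV=U\one-\Lambda\bQ(0)$ whatever they know. Such markets are never observed. However, Lemma~\ref{lem:eq} implies that the second moments of output are analytic in $\beta$, so the observed sizes determine them at $\beta=0$.

Higher moments need more care, because the series in Lemma~\ref{lem:eq} is only known to converge in mean square. For them we use the following counterpart of the interiority condition in AZ.

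\begin{assumption}\label{as:nonneg}
Each $V_i$ is bounded below. There is an $M_0\in(0,\underline M)$ such that equilibrium outputs are almost surely nonnegative at every size $M\geq M_0$.
\end{assumption}

In the AZ model, this holds when the lower bound of $U$ is high enough.

\begin{theorem}\label{thm:id}
Suppose that Assumption~\ref{as:basic} holds and that the support of $M$ is infinite.
\begin{enumerate}
\item The parameters $(\tilde\beta,\Lambda,\Theta)$ and the mean and covariance matrix of $(U,\bV)$ are identified. So are, at every size $M>0$, the welfare cost $L(M)$ and each firm's mean squared forecast error $\E[(P-\E_i[P])^2]$.
\item If Assumption~\ref{as:nonneg} also holds, the joint distribution of $(U,\bV)$ is identified, and so is the distribution of $(P,\bQ)$ at every size $M\geq\underline M$.
\end{enumerate}
\end{theorem}

The first part tells us which firms are well informed and how much their ignorance costs society. The second part recovers the entire cost distribution, including the dependence across firms. It therefore also identifies complete-information counterfactuals with sign constraints, in which inefficient firms shut down, such as the one computed by AZ.

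\subsection*{Information Spectrum}

To see what each market size contributes, we now specialize as follows.

\begin{assumption}\label{as:common}
$\lambda_i=\lambda$ and $\vartheta_i=\vartheta$ for every $i$.
\end{assumption}

Firms may still differ arbitrarily in their cost distributions and signals. Let $b=\vartheta+\lambda M/\tilde\beta>0$, so that $\beta\bQ=(b+K)^{-1}\bY$. Since $K(U\one)=nU\one$, the observable vector
\begin{equation*}
\bZ=\frac{U}{b+n}\one-\beta\bQ
\end{equation*}
equals $(b+K)^{-1}\bV$. By the spectral theorem, each $\bx\in\mathcal H$ has a finite measure $\rho_\bx$ on $[0,n]$ such that $\langle\bx,f(K)\bx\rangle=\int f\,d\rho_\bx$ for continuous $f$. The \emph{information spectrum} is $\rho=\rho_{\bV-\mu_\bV}$.

A \emph{Gaussian design} is a structure in which $\bV=\mu_\bV+\sum_{j=1}^{J}\boldsymbol\xi^j$ and $S_i=(\xi_i^1,\dots,\xi_i^J)$. Here the $\boldsymbol\xi^j$ are centered exchangeable normal vectors that are independent of each other and of $U$.

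\begin{lemma}\label{lem:spec}
Suppose that Assumptions~\ref{as:basic} and~\ref{as:common} hold.
\begin{enumerate}
\item At the size corresponding to $b$,
\begin{equation*}
A(b):=\sum_i\var(Z_i)=\int\frac{\rho(dk)}{(b+k)^2},\qquad B(b):=\var(Z^+)=\int\frac{k\,\rho(dk)}{(b+k)^2}.
\end{equation*}
\item With $\chi=1+\vartheta/b+\vartheta/(b+n)$,
\begin{equation}
L=\int k(n-k)\ell(k)\,\rho(dk),\qquad \ell(k)=\frac{\chi(b+k)+\vartheta}{2\beta b(b+n)(b+k)^2}. \label{eq:L}
\end{equation}
Moreover, $\sum_i\E[(P-\E_i[P])^2]=\int k(n-k)(b+k)^{-2}\rho(dk)$. In both formulas, $\rho$ may be replaced by $\rho_\bY$.
\item Every finitely supported measure on $[0,n]$ is the spectrum of a Gaussian design. In any Gaussian design, $\bZ$ is normal and independent of $U$, and its distribution is determined by $(b,\mu_\bV,A(b),B(b))$.
\end{enumerate}
\end{lemma}

Thus $L\geq0$, in line with Shapiro (1986), and $L=0$ exactly when every firm can predict the price. A public shock that shifts all costs equally contributes to the spectrum at $k=n$. A public shock that leaves $V^+$ unchanged contributes at $k=0$, and independent private shocks contribute at $k=1$.

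\subsection*{Finitely Many Market Sizes}

Suppose that $M$ takes $m\geq2$ values, corresponding to $b_1,\dots,b_m$. We evaluate $L$ and $\ell$ at one of them, labeled $b_1$. Let $[L_-,L_+]$ be the set of values of (\ref{eq:L}) over all measures on $[0,n]$ that reproduce $A(b_r)$ and $B(b_r)$ for $r=1,\dots,m$. Define
\begin{equation*}
D(k)=\prod_{r=1}^m(b_r+k)^2,\qquad h(k)=\ell(k)D(k),\qquad \tau(dk)=\frac{k(n-k)}{D(k)}\rho(dk).
\end{equation*}
Then $L=\int h\,d\tau$, and $h$ is a polynomial of degree $2m-1$ with positive coefficients.

By partial fractions, the $2m$ observed variances are equivalent to the integrals of $k^j/D(k)$ against $\rho$ for $j\leq2m-1$. Hence the moments $t_j=\int k^jd\tau$ are identified for $j\leq2m-3$. They determine the Gauss quadrature rule $\tau^G$, which is the measure with at most $m-1$ atoms, all in $(0,n)$, that has these moments.

\begin{theorem}\label{thm:bounds}
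Suppose that Assumptions~\ref{as:basic} and~\ref{as:common} hold and that $M$ takes $m\geq2$ values.
\begin{enumerate}
\item The interval $[L_-,L_+]$ is identified and contains $L$. If the true structure is a Gaussian design, this interval is the identified set for $L$.
\item We have $L_-=\int h\,d\tau^G$ and $h(0)t_0\leq L_-\leq L_+\leq h(n)t_0$. In particular, $L=0$ if and only if $t_0=0$.
\item Let
\begin{equation*}
\kappa_r=\frac{\sqrt{b_r+n}-\sqrt{b_r}}{\sqrt{b_r+n}+\sqrt{b_r}},\qquad \eta=2\Big(1+\frac{2}{b_1}\sum_{r=2}^m(b_r+n)\Big)\prod_{r=2}^m\kappa_r^2 .
\end{equation*}
If $\eta<1$, then $L_+\leq\frac{1+\eta}{1-\eta}L_-$.
\item If $\rho$ is supported on $\{1,n\}$, as in the AZ model, then $L_-=L_+$.
\end{enumerate}
\end{theorem}

With two sizes, write $G_r=b_rA(b_r)+B(b_r)$. Then the statistic in the second part is
\begin{equation*}
t_0=\frac{[2b_1b_2+n(b_1+b_2)](G_1-G_2)}{(b_2-b_1)^3}-\frac{b_1(b_1+n)A(b_1)+b_2(b_2+n)A(b_2)}{(b_2-b_1)^2}.
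\end{equation*}
The single restriction $t_0=0$ separates complete information from every information structure that has a positive welfare cost.

The third part shows that a few sizes can be nearly as good as infinitely many. Take four Cournot firms, with $\lambda=\beta$ in the smallest market, where we evaluate $L$. If sizes are in the ratio $1:2:3$, then $(b_1,b_2,b_3)=(2,3,4)$ and $L_+\leq1.09L_-$. If they are in the ratio $1:2:3:4$, then $L_+\leq1.003L_-$. These guarantees hold for all cost distributions and signals.

The fourth part says that if the AZ model is correct, two sizes establish its value of $L$ against all other information structures.

\section{Estimation}\label{sec:est}

Identification by analytic continuation could be too unstable to use. In this section, we show that the attainable rate is polynomial, and we find its exponent. We observe $T$ independent and identically distributed markets and estimate $L$ at a fixed size $M^*$ in the support of $M$.

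Fix $(\tilde\beta,\lambda,\vartheta)$, which the analyst does not know. Fix also a distribution of $M$ whose support is a compact interval and whose density is bounded away from zero there. Let $[\underline b,\bar b]$ be the range of $b$. Let $\mathcal P_C$ be the class of structures with these parameters that satisfy Assumptions~\ref{as:basic} and~\ref{as:common} and
\begin{equation*}
\var(U)\geq1/C,\qquad \mu_U-\mu_{V_i}\geq1/C,\qquad \E[P^4+|\bQ|^4\mid M]\leq C .
\end{equation*}

The estimator has two steps. First, regress $P$ on a constant and $-Q^+/M$, with $M$ as the instrument, to estimate $\tilde\beta$. This gives $\hat\beta_t$ and $\hat U_t=P_t+\hat\beta_tQ_t^+$. Then estimate $(\lambda,\vartheta)$ by regressing $nP_t$ on $(Q_t^+,\hat\beta_tQ_t^+)$, with the demeaned $\hat U_t$ and its ratio to $M_t$ as instruments. This gives $\hat b_t$.

Second, for a signed measure $\nu$ on $[0,n]$, write $G_\nu(z)=\int(z+k)^{-1}\nu(dk)$. Lemma~\ref{lem:eq} implies
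\begin{equation}
\E\big[\beta^2\{b|\bQ|^2+(Q^+)^2\}\mid M\big]=G_{\rho_\bY}(b). \label{eq:G}
\end{equation}
Let $\hat\rho$ minimize
\begin{equation*}
\max_x\left|\frac1T\sum_{t:\,M_t\leq x}\Big(\hat\beta_t^2\{\hat b_t|\bQ_t|^2+(Q_t^+)^2\}-G_\nu(\hat b_t)\Big)\right|
\end{equation*}
over nonnegative measures $\nu$ on the grid $\{0,n/T,2n/T,\dots,n\}$. This is a linear program. We obtain $\hat L$ by substituting $\hat\rho$ and the estimated parameters into (\ref{eq:L}), and we set $\hat L=0$ if any step is undefined. The procedure uses only market size, price, total output, and the Herfindahl index.

The rate is governed by
\begin{equation*}
\gamma=\int_n^\infty\frac{dk}{\sqrt{k(k-n)(k+\underline b)(k+\bar b)}}\ \bigg/\ \int_0^{\underline b}\frac{dx}{\sqrt{x(x+n)(\underline b-x)(\bar b-x)}}\ \in(0,1).
\end{equation*}

\begin{theorem}\label{thm:rate}
In the setting of this section, the following hold for every $\delta>0$.
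\begin{enumerate}
\item For every $C$, $\ \sup_{\mathcal P_C}\Pr(|\hat L-L|>T^{-\gamma/2+\delta})\to0$.
\item If $C$ is large enough, every sequence of estimators $\tilde L$ satisfies
\begin{equation*}
\liminf_{T\to\infty}\ \sup_{\mathcal P_C}\Pr(|\tilde L-L|>T^{-\gamma/2-\delta})\geq1/2,
\end{equation*}
even if it uses the true $(\tilde\beta,\lambda,\vartheta)$.
\end{enumerate}
\end{theorem}

For example, $\gamma=1/2$ when $\bar b-\underline b=n$, and $\gamma\to1$ as $\bar b\to\infty$. With a wide range of sizes, ignorance of the information structure therefore costs little in the rate of convergence.

\section{Discussion}\label{sec:disc}

In this section, we consider nonlinear primitives and then the limits of our approach.

\subsection*{Nonlinear Demand and Costs}

The spectral formulas use the quadratic form of payoffs, but point identification does not require it. Let $\varepsilon=1/M$ and $\bar\varepsilon=1/\underline M$. Suppose that $P=U-g(\varepsilon Q^+)$ and that firm $i$'s marginal cost is $V_i+c_i(Q_i)$, where $g$ and $c_i$ are unknown. The first-order conditions become
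\begin{equation}
\E_i[\Phi_i(\bQ,\varepsilon)]=U-V_i,\qquad \Phi_i(\mathbf q,\varepsilon)=c_i(q_i)+g(\varepsilon q^+)+\vartheta_i\varepsilon q_i\,g'(\varepsilon q^+). \label{eq:nl}
\end{equation}

\begin{assumption}\label{as:nl}
\begin{enumerate}[label=(\roman*)]
\item The functions $g,c_1,\dots,c_n$ are real analytic on an open interval containing $[0,\infty)$. They vanish at zero and have positive derivatives, and $\vartheta_i\geq0$.
\item Assumption~\ref{as:basic}-(i) holds, $U$ and $\bV$ are bounded and independent of each other, and $U$ has infinite support.
\item For some $\bar q$ and every $\varepsilon\in[0,\bar\varepsilon]$, firms play a solution of (\ref{eq:nl}) with values in $[0,\bar q]^n$. On $[0,\bar q]^n\times[0,\bar\varepsilon]$, we have $\partial\Phi_i/\partial q_i>\sum_{j\neq i}|\partial\Phi_i/\partial q_j|$ for every $i$.
\end{enumerate}
\end{assumption}

The inequality in part (iii) is the usual diagonal dominance condition. For a given $\bar q$ it holds in all sufficiently large markets, because at $\varepsilon=0$ it reduces to $c_i'>0$.

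\begin{theorem}\label{thm:nonlinear}
Suppose that Assumption~\ref{as:nl} holds and that the support of $M$ is infinite. Then $g$, the functions $c_i$, the conduct parameters, and the joint distribution of $(U,\bV)$ are identified. So is expected total surplus at every size $M\geq\underline M$.
\end{theorem}

Complete-information counterfactuals depend only on these primitives. Their comparison with actual surplus is therefore identified as well.

\subsection*{Role of the Assumptions}

Our results do not contain those of AZ, who need no variation in size. We replace their assumption on information with an exclusion restriction, and (\ref{eq:imputed}) shows that some such variation is necessary. The restriction fails if firms in larger markets acquire different information.

Increasing marginal costs are also essential. If $\lambda=0$, then $b=\vartheta$ in every market, and size merely rescales the game. Markets with nearly constant marginal costs will be weakly informative, and AZ's estimate of $\lambda$ for crude oil is indeed small. We do not cover binding sign constraints in the observed markets, nor dynamic incentives. Finally, we identify the consequences of the information structure for forecasts and welfare. We do not identify the signals themselves.

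\section{Conclusion}\label{sec:conc}

We have shown that, in a linear-quadratic Cournot model with increasing marginal costs, the welfare cost of private information can be learned without specifying what firms know about their rivals. Exogenous variation in market size is enough, and it identifies conduct along the way. When firms have the same cost curvature and conduct, the problem reduces to recovering one measure, which yields explicit bounds and the optimal exponent for estimation.

Two questions remain open. One is how much survives when some firms produce nothing in the observed markets, so that equilibrium is no longer analytic in size. The other is whether variation in the number of firms can take the place of market size when marginal costs are constant.

\appendix
\setcounter{equation}{0}
\setcounter{lemma}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\renewcommand{\thelemma}{A.\arabic{lemma}}

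\section{Appendix: Proofs}

We use the two-constants theorem (Ransford, 1995) in the following form. Let $f$ be bounded and holomorphic in a domain, with $|f|\leq C_2$ on one part of the boundary and $|f|\leq C_1$ on the rest. Then $|f(z)|\leq C_1^{1-\omega(z)}C_2^{\omega(z)}$, where $\omega$ is the harmonic measure of the first part.

\subsection{Proof of Lemma \ref{lem:eq}}

By iterated expectations, $\langle\bx,K\mathbf y\rangle=\E[x^+y^+]$. So $K$ is self-adjoint, and $0\leq\E[(x^+)^2]\leq n\|\bx\|^2$. Since $M$ is independent of the shocks and signals, (\ref{eq:foc}) at a given size reads $N_\beta\bQ=\bY$, where $N_\beta=\Lambda+\beta(\Theta+K)$. This operator is self-adjoint and bounded below by $\min_i\lambda_i>0$, so it is invertible. For $\beta_0\geq0$, the Neumann series
\begin{equation*}
\bQ(\beta)=\sum_{j\geq0}(\beta_0-\beta)^j\big[N_{\beta_0}^{-1}(\Theta+K)\big]^jN_{\beta_0}^{-1}\bY
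\end{equation*}
converges absolutely for $|\beta-\beta_0|<\min_i\lambda_i/(\max_i\vartheta_i+n)$. \qed

\subsection{An Auxiliary Lemma}

The next lemma passes from mean-square analyticity to analyticity of all moments.

\begin{lemma}\label{lem:moments}
Let $\mathbf X(z)=\sum_jz^j\mathbf X_j$, where the $\mathbf X_j$ are random vectors and $\sum_jr^j(\E|\mathbf X_j|^2)^{1/2}<\infty$ for some $r>0$. Suppose that, for each real $x\in(-r,r)$, $|\mathbf X(x)|\leq C$ almost surely. Then $\E[\pi(\mathbf X(z))]$ is holomorphic near zero for every monomial $\pi$.
\end{lemma}

\begin{proof}
The random variable $H=C+\sum_jr^j|\mathbf X_j|$ is integrable. Almost surely, $\mathbf X$ is holomorphic on $|z|<r$ and bounded there by $H$. Almost surely it is also bounded by $C$ at all rational points of $(-r,r)$, and hence on the whole diameter.

Apply the two-constants theorem in each half-disc. It gives $|X_i(z)|\leq C(H/C)^{\omega(z)}$, where $\omega$ is the harmonic measure of the arc. The function $\omega$ is nonrandom and tends to zero as $z\to0$. If $\pi$ has degree $d\geq1$, choose a disc around zero on which $\omega\leq1/d$. On that disc $|\pi(\mathbf X(z))|\leq C^{d-1}H$. The claim follows from dominated convergence and the theorems of Fubini and Morera.
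\end{proof}

\subsection{Proof of Theorem \ref{thm:id}}

Consider two structures that generate the same data. By (\ref{eq:mean}) and (\ref{eq:cov}), they have the same parameters. They therefore have the same distribution of $(U,\bQ(\beta))$ for almost every observed $\beta$. By mean-square continuity, this holds on the whole support of $\beta$. That support is infinite, so it has an accumulation point $\beta^*\in[0,\bar\beta]$, where $\bar\beta=\tilde\beta/\underline M$.

For the first part, Lemma~\ref{lem:eq} shows that the first and second moments of $(U,\bQ(\beta))$ are real analytic on an open interval containing $[0,\infty)$. By the identity theorem, they agree across the two structures at every $\beta\geq0$. Since $\bV=U\one-\Lambda\bQ(0)$, so do the first and second moments of $(U,\bV)$. These determine $TS^c$, while (\ref{eq:ts}) determines $TS$. The two terms on the right of (\ref{eq:imputed}) are orthogonal, so
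\begin{equation*}
\E[(P-\E_i[P])^2]=\E[\hat V_i^2]-\E[V_i^2].
\end{equation*}
The right-hand side is determined because $\hat V_i$ is linear in $(U,\bQ(\beta))$.

For the second part, choose $\beta_0>\bar\beta$ such that outputs are nonnegative on $(0,\beta_0)$ in both structures. Let $\underline v$ be a lower bound on costs in both. For $\beta\in(0,\beta_0)$, (\ref{eq:foc}) implies
\begin{equation*}
0\leq\lambda_iQ_i(\beta)\leq U-\underline v ,
\end{equation*}
and by continuity this also holds at $\beta=0$. Fix $u\in\mathbb R$. Then $\mathbf X(\beta)=\mathbf 1\{U\leq u\}\bQ(\beta)$ is uniformly bounded on $[0,\beta_0)$. By Lemmas~\ref{lem:eq} and~\ref{lem:moments}, each of its moments is real analytic on $(0,\beta_0)$. Each is also continuous at zero, by boundedness and mean-square continuity.

If $\beta^*>0$, the identity theorem shows that these moments agree across the structures on $[0,\beta_0)$. If $\beta^*=0$, they agree at zero by continuity, which will identify the distribution of $(U,\bV)$. To cover the intermediate sizes in this case as well, note that the Neumann series at zero converges in the supremum norm on $\{U\leq u\}$. Indeed, $\bY$ is bounded on that event, because $0\leq Y_i=\lambda_iQ_i(0)\leq U-\underline v$. Moreover, $K$ commutes with multiplication by $\mathbf 1\{U\leq u\}$ and has norm at most $n$ in the supremum norm. So the moments are analytic at zero too, and the identity theorem again gives agreement on $[0,\beta_0)$.

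A finite measure with bounded support is determined by its mass and moments. Hence the distribution of $\bQ(\beta)$ restricted to $\{U\leq u\}$ is the same in both structures, for every $u$. This determines the distribution of $(U,\bQ(\beta))$ for $\beta\in[0,\bar\beta]$, and taking $\beta=0$ determines that of $(U,\bV)$. \qed

\subsection{Proof of Lemma \ref{lem:spec}}

On constant vectors $K$ acts as $\one\one'$, and $\E[K\bx]=K\E[\bx]$. Thus $\bZ-\mu_\bZ=(b+K)^{-1}(\bV-\mu_\bV)$. The first part follows because $A(b)=\|\bZ-\mu_\bZ\|^2$ and $B(b)=\langle\bZ-\mu_\bZ,K(\bZ-\mu_\bZ)\rangle$.

For the second part, substitute $\beta\bQ=(b+K)^{-1}\bY$ into (\ref{eq:ts}):
\begin{equation*}
TS=\frac1{2\beta}\int w\,d\rho_\bY,\qquad w(k)=\frac1{b+k}+\frac{\vartheta}{(b+k)^2}.
\end{equation*}
Under complete information the operator is $\one\one'$, whose eigenvalues are $0$ and $n$. The spectral measure of $\bY$ for that operator has the same mass $\|\bY\|^2$ and the same first moment $\E[(Y^+)^2]$ as $\rho_\bY$. Hence $TS^c=(2\beta)^{-1}\int\bar w\,d\rho_\bY$, where $\bar w$ is the affine function that agrees with $w$ at $0$ and $n$.

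When $\vartheta=0$, the difference $\bar w-w$ equals $k(n-k)/[b(b+n)(b+k)]$. Applying $1-\vartheta\,\partial/\partial b$ to this identity gives, in general,
\begin{equation}
\bar w(k)-w(k)=2\beta\,k(n-k)\ell(k). \label{eq:chord}
\end{equation}
This proves (\ref{eq:L}) with $\rho_\bY$ in place of $\rho$. Similarly,
\begin{equation*}
\sum_i\E[(P-\E_i[P])^2]=\beta^2\big(n\langle\bQ,K\bQ\rangle-\|K\bQ\|^2\big)=\int\frac{k(n-k)}{(b+k)^2}\,\rho_\bY(dk).
\end{equation*}
The vector $\bY+(\bV-\mu_\bV)=U\one-\mu_\bV$ lies in $\ker K\oplus\ker(n-K)$. So $\rho_\bY$ and $\rho$ coincide on $(0,n)$, and both integrands vanish at the endpoints.

For the third part, let $\Pi=\one\one'/n$. Every exchangeable covariance matrix has the form
\begin{equation*}
\alpha\left[\frac kn\,\Pi+\Big(1-\frac kn\Big)\frac{I-\Pi}{n-1}\right],\qquad\alpha\geq0,\quad k\in[0,n].
\end{equation*}
Let $\boldsymbol\xi^j$ have parameters $(\alpha_j,k_j)$. Then $\var(\xi_i^j)=\alpha_j/n$ and $\cov(\xi_i^j,\xi^{j+})=\alpha_jk_j/n$. By normality and independence, $K\boldsymbol\xi^j=k_j\boldsymbol\xi^j$, so $\rho=\sum_j\alpha_j\delta_{k_j}$. Moreover, $\bZ=(b+\one\one')^{-1}\mu_\bV+\sum_j\boldsymbol\xi^j/(b+k_j)$. This vector is normal and independent of $U$, with covariance matrix
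\begin{equation}
\frac{B(b)}n\,\Pi+\Big(A(b)-\frac{B(b)}n\Big)\frac{I-\Pi}{n-1}. \label{eq:gcov}
\end{equation}
This completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:bounds}}

Call a measure on $[0,n]$ \emph{feasible} if it reproduces the $2m$ variances.

\emph{Part 1.} Equations (\ref{eq:mean}) and (\ref{eq:cov}) identify the parameters, and hence $A(b_r)$ and $B(b_r)$. Feasible measures have mass at most $(b_1+n)^2A(b_1)$, so they form a convex and weakly compact set. Their values of (\ref{eq:L}) therefore form a compact interval, which contains the welfare cost of every structure that generates the data.

By Carath\'eodory's theorem, each point of the interval is attained by a feasible measure with finite support. Take the Gaussian design with that spectrum and with the true parameters, mean costs, and distribution of $U$. By Lemma~\ref{lem:spec}, it generates the same data as the true structure if the latter is a Gaussian design.

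\emph{Part 2.} For a feasible $\rho'$, define $\tau'$ in the same way as $\tau$. It has the moments $t_0,\dots,t_{2m-3}$. Since $h$ is increasing on $[0,n]$, we have $h(0)t_0\leq\int h\,d\tau'\leq h(n)t_0$.

Let $p$ be the monic polynomial of degree $m-1$ whose roots are the atoms of $\tau^G$, supplemented if necessary by other distinct points of $(0,n)$. Let $H$ be the polynomial of degree at most $2m-3$ that matches $h$ and $h'$ at these roots. The Hermite remainder formula gives $h(k)-H(k)=h^{(2m-2)}(x)p(k)^2/(2m-2)!$ for some $x\in[0,n]$ depending on $k$. This is nonnegative because $h$ has positive coefficients. Therefore
\begin{equation*}
\int h\,d\tau'\geq\int H\,d\tau'=\int H\,d\tau^G=\int h\,d\tau^G .
\end{equation*}

To see that the bound is attained, let $\rho^\circ=\frac{D(k)}{k(n-k)}\tau^G+\alpha_0\delta_0+\alpha_n\delta_n$, where
\begin{equation*}
\alpha_0=\frac{D(0)}{np(0)^2}\int\frac{(n-k)p^2}{D}\,d\rho\geq0,\qquad \alpha_n=\frac{D(n)}{np(n)^2}\int\frac{kp^2}{D}\,d\rho\geq0 .
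\end{equation*}
Every polynomial of degree at most $2m-1$ is a linear combination of $(n-k)p^2$, $kp^2$, and $k(n-k)k^j$ for $j\leq2m-3$. After division by $D$, each of these has the same integral under $\rho^\circ$ and $\rho$. So $\rho^\circ$ is feasible, and its welfare cost is $\int h\,d\tau^G$.

\emph{Part 3.} We approximate $h$ in relative terms by a polynomial whose integral is identified. The substitution $k=\frac n4(2-z-z^{-1})$ maps the unit circle onto $[0,n]$. It sends $z=0$ to $k=\infty$ and $z=\kappa_r$ to $k=-b_r$. Define
\begin{equation*}
\mathcal B(z)=\prod_{r=2}^m\Big(\frac{z-\kappa_r}{1-\kappa_rz}\Big)^2,\qquad R_0=\frac{\mathcal B(z)+1/\mathcal B(z)}{\mathcal B(0)+1/\mathcal B(0)} .
\end{equation*}
Since $\mathcal B(1/z)=1/\mathcal B(z)$, $R_0$ is a rational function of $k$. It equals one at infinity and has double poles at $-b_2,\dots,-b_m$. Its zeros require $|\mathcal B(z)|=1$, that is, $|z|=1$. Hence
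\begin{equation*}
R_0(k)=\frac{\prod_{j=1}^{2m-2}(k-x_j)}{\prod_{r=2}^m(k+b_r)^2},\qquad x_j\in[0,n].
\end{equation*}
On $[0,n]$ we have $|R_0|\leq2\mathcal B(0)=2\prod_{r\geq2}\kappa_r^2$. At infinity, $R_0=1-s/k+O(k^{-2})$, where $s=\sum_jx_j+2\sum_{r\geq2}b_r\leq2\sum_{r\geq2}(b_r+n)$.

Let $b'=b_1+\vartheta/\chi\geq b_1$, so that $h$ is proportional to $(k+b')\prod_{r\geq2}(k+b_r)^2$. Set
\begin{equation*}
R(k)=R_0(k)\Big(1+\frac s{k+b'}\Big).
\end{equation*}
Then $|R|\leq\eta$ on $[0,n]$ and $R=1+O(k^{-2})$ at infinity. So $h(1-R)$ is a polynomial of degree at most $2m-3$, and its integral against $\tau'$ is the same number $\bar L$ for all feasible $\rho'$. It follows that $(1-\eta)\int h\,d\tau'\leq\bar L\leq(1+\eta)\int h\,d\tau'$. Hence $(1-\eta)L_+\leq(1+\eta)L_-$.

\emph{Part 4.} The function $(k-1)^2(n-k)/D(k)$ is nonnegative on $[0,n]$. Its numerator has degree $3\leq2m-1$, so it integrates to zero under every feasible measure. Each such measure is thus supported on $\{1,n\}$. Its mass at $1$, which determines (\ref{eq:L}), is fixed by $t_0$.

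In the AZ model, $\bV-\mu_\bV$ is the sum of a public multiple of $\one$ and a vector of centered private shocks that are independent of each other and of the public shocks. These are eigenvectors of $K$ with eigenvalues $n$ and $1$. \qed

\subsection{Proof of Theorem \ref{thm:rate}}

Let $\mathcal J=[\underline b,\bar b]$, let $\|\cdot\|_{\mathcal J}$ be the supremum norm on $\mathcal J$, and let $b^*$ and $\beta^*$ correspond to $M^*$. For a signed measure $\nu$, let $L(\nu)$ be the integral (\ref{eq:L}) at $M^*$. By (\ref{eq:chord}),
\begin{equation}
2\beta^*L(\nu)=\int\bar w\,d\nu-G_\nu(b^*)+\vartheta G_\nu'(b^*). \label{eq:Lnu}
\end{equation}
The slope of $\bar w$ is nonzero, since $w$ is strictly decreasing. The function $G_\nu$ is holomorphic off $[-n,0]$, and near infinity
\begin{equation}
G_\nu(z)=z^{-1}\int d\nu-z^{-2}\int k\,d\nu+O(z^{-3}). \label{eq:laurent}
\end{equation}

Let $\Omega$ be the Riemann sphere with $[-n,0]$ and $\mathcal J$ removed. Let $\omega$ be continuous on the sphere, harmonic on $\Omega$, zero on $[-n,0]$, and one on $\mathcal J$. The Schwarz--Christoffel integral $\int dz/\sqrt{z(z+n)(z-\underline b)(z-\bar b)}$ maps the upper half-plane onto a rectangle and sends the two intervals to opposite sides. The function $\omega$ is the relative distance from the side corresponding to $[-n,0]$, extended evenly to the lower half-plane. Hence $\omega(\infty)=\gamma$, and $0<\gamma<1$.

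We use the Landau--Kolmogorov inequality $\|f'\|_{\mathcal J}\leq C_j(\|f\|_{\mathcal J}^{1-1/j}\|f^{(j)}\|_{\mathcal J}^{1/j}+\|f\|_{\mathcal J})$. If $\nu$ has total variation at most $C_0$, each derivative of $G_\nu$ is bounded on $\mathcal J$. So, for every $\zeta\in(0,1)$,
\begin{equation}
\|G_\nu'\|_{\mathcal J}\leq C'\|G_\nu\|_{\mathcal J}^{1-\zeta}. \label{eq:LK}
\end{equation}
Below, $c$ and $C'$ denote positive constants that may depend on $\zeta$ and $C_0$ but not on $\nu$.

\emph{Step 1: Stability.} Let $\nu$ have total variation at most $C_0$, and let $\zeta<\gamma/2$. Put $\sigma=\|G_\nu\|_{\mathcal J}$ and
\begin{equation*}
e(\nu)=\sup_x\big|\E[\mathbf 1\{M\leq x\}G_\nu(b)]\big| ,
\end{equation*}
where the expectation is over $M$ only. By (\ref{eq:LK}), $G_\nu$ has constant sign and modulus at least $\sigma/2$ on a subinterval of length $c\sigma^\zeta$. The density of $b$ is bounded below, so $e(\nu)\geq c\sigma^{1+\zeta}$.

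On the compact set $\{\omega\geq\zeta\}$ we have $|G_\nu|\leq C'$. The two-constants theorem on $\{\zeta<\omega<1\}$ gives $|G_\nu|\leq C'(\sigma/C')^{(\omega-\zeta)/(1-\zeta)}$. On a sufficiently large circle $\omega\geq\gamma-\zeta$, so there $|G_\nu|\leq C'\sigma^{\gamma-2\zeta}$. Cauchy's formula gives the same bound for the two coefficients in (\ref{eq:laurent}). With (\ref{eq:Lnu}) and (\ref{eq:LK}), we conclude that
\begin{equation}
|L(\nu)|\leq C'e(\nu)^{(\gamma-2\zeta)/(1+\zeta)}. \label{eq:stab}
\end{equation}

\emph{Step 2: Upper bound.} All stochastic orders are uniform over $\mathcal P_C$. The instruments in the first step of the estimator are valid by (\ref{eq:demand}) and (\ref{eq:cov}). By (\ref{eq:mean}), $\cov(Q^+/M,M)$ is bounded away from zero. The matrix in the second regression is, up to the factor $\tilde\beta$ in one column,
\begin{equation*}
\E\big[\cov(U,Q^+\mid M)\,(1,M^{-1})'(1,M^{-1})\big],\qquad \cov(U,Q^+\mid M)=\frac{n\,\var(U)}{\lambda+(\vartheta+n)\beta},
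\end{equation*}
which is uniformly positive definite. The fourth-moment bound and Chebyshev's inequality then show that the parameter errors are $O_p(T^{-1/2})$.

The mass of $\rho_\bY$ equals $\beta^2\|(b+K)\bQ\|^2$ and is uniformly bounded. Rounding $\rho_\bY$ to the grid changes the criterion by $O_p(1/T)$. Replacing the estimated parameters by the true ones changes the criterion at $\rho_\bY$ by $O_p(T^{-1/2})$. Conditional on the sizes, the resulting summands are independent, have mean zero by (\ref{eq:G}), and have bounded variances. Ordering them by size and applying Kolmogorov's maximal inequality shows that the criterion at $\rho_\bY$ is $O_p(T^{-1/2})$. So the same is true at $\hat\rho$.

Taking $x$ to be the largest size and using $G_{\hat\rho}(b)\geq\hat\rho([0,n])/(b+n)$ shows that $\hat\rho$ has mass $O_p(1)$. Thus $\nu=\hat\rho-\rho_\bY$ has total variation $O_p(1)$, and
\begin{equation*}
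\max_x\Big|\frac1T\sum_t\mathbf 1\{M_t\leq x\}G_\nu(b_t)\Big|=O_p(T^{-1/2}).
\end{equation*}
As functions of $M$, the summands have variation $O_p(1)$, uniformly in $x$. Integration by parts and the Dvoretzky--Kiefer--Wolfowitz inequality therefore give $e(\nu)=O_p(T^{-1/2})$. Finally, $\hat L-L=L(\nu)+O_p(T^{-1/2})$. The first claim follows from (\ref{eq:stab}) with $\zeta$ small.

\emph{Step 3: Two spectra that are hard to distinguish.} The domain $\Omega$ is doubly connected. So there is a conformal map $\varphi$ of $\Omega$ onto an annulus $\{r<|\varphi|<1\}$, with $|\varphi|=r^{\omega}$, that extends continuously to each side of each slit. Normalize it by $\varphi(\infty)=r^\gamma$. Then $\varphi(\bar z)=\overline{\varphi(z)}$. For an integer $N\geq1$, define
\begin{equation*}
f_N=\varphi^N+(r^2/\varphi)^N .
\end{equation*}
On $\mathcal J$, the two one-sided limits of $\varphi$ are conjugate and have modulus $r$. So $f_N$ has the same limit from both sides. By Morera's theorem and boundedness, it extends holomorphically across $\mathcal J$. It satisfies $|f_N|\leq2$ everywhere, $\|f_N\|_{\mathcal J}\leq2r^N$, and $f_N(\infty)\geq r^{\gamma N}$.

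Let $s(z)=z+n/2-\sqrt{z(z+n)}$, with the branch for which $s(z)\sim n^2/(8z)$ at infinity. Then $|s|\leq n/2$. The function $f_Ns^2$ is holomorphic off $[-n,0]$, bounded uniformly in $N$, real at real points off the slit, and zero at infinity. Shrinking the contour in Cauchy's formula to the slit shows that $f_Ns^2=G_{\nu_N}$, where $\nu_N$ has a real density on $[0,n]$ that is bounded uniformly in $N$.

By (\ref{eq:laurent}), $\nu_N$ has mass zero and first moment $-n^4f_N(\infty)/64$. Take $\zeta<1-\gamma$. By (\ref{eq:LK}) and (\ref{eq:Lnu}), for large $N$,
\begin{equation}
\|G_{\nu_N}\|_{\mathcal J}+\|G_{\nu_N}'\|_{\mathcal J}\leq C'r^{(1-\zeta)N},\qquad |L(\nu_N)|\geq c\,r^{\gamma N}. \label{eq:hard}
\end{equation}
Round the positive and negative parts of $\nu_N$ to a finite grid. If the grid is fine enough, (\ref{eq:hard}) persists with different constants. Add $\delta_1$ to each part, and call the resulting measures $\rho^1$ and $\rho^2$.

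\emph{Step 4: Lower bound.} Take the Gaussian designs with spectra $\rho^1$ and $\rho^2$, with $\mu_\bV=\mathbf 0$ and with $U$ normal with mean and variance one. Both belong to $\mathcal P_C$ for a large $C$ that does not depend on $N$. Given $M$, the data are equivalent to $(U,\bZ)$.

We have $A=-G_\rho'$ and $B=G_\rho+bG_\rho'$. So, by (\ref{eq:hard}), the two covariance matrices (\ref{eq:gcov}) differ by $O(r^{(1-\zeta)N})$ uniformly on $\mathcal J$. Their eigenvalues are bounded above, and the atom at $1$ bounds them away from zero. The Kullback--Leibler divergence between the two samples is therefore $O(Tr^{2(1-\zeta)N})$.

Let $N$ be the smallest integer with $r^N\leq T^{-1/2-\delta}$, and take $\zeta$ so small that $(1-\zeta)(1+2\delta)>1$. Then the divergence tends to zero, and by Pinsker's inequality so does the total variation distance. The two welfare costs differ by at least $cT^{-\gamma/2-\gamma\delta}$, which eventually exceeds $2T^{-\gamma/2-\delta}$. No estimate is within $T^{-\gamma/2-\delta}$ of both. Hence the two error probabilities sum to at least $1-o(1)$. \qed

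\subsection{Proof of Theorem \ref{thm:nonlinear}}

Let $\mathcal H^\infty$ be the space of bounded elements of $\mathcal H$, with the supremum norm. Consider a random matrix $(a_{ij})$ with entries bounded by $C_0$ and with $a_{ii}-\sum_{j\neq i}|a_{ij}|\geq c_0>0$. The operator
\begin{equation*}
\bx\mapsto\Big(\E_i[a_{ii}]\,x_i+\E_i\Big[\sum_{j\neq i}a_{ij}x_j\Big]\Big)_{i=1}^n
\end{equation*}
is invertible on $\mathcal H^\infty$. Indeed, after dividing row $i$ by $\E_i[a_{ii}]$, it is the identity plus an operator of norm at most $1-c_0/C_0$. The norm of its inverse is at most $C_0/c_0^2$.

By Assumption~\ref{as:nl}-(iii) and compactness, this applies to the Jacobian of $\Phi$ and to its averages along segments in $[0,\bar q]^n$. Subtracting (\ref{eq:nl}) at two values of $\varepsilon$ then shows that the solution $\bQ(\varepsilon)$ in this cube is unique and Lipschitz in $\varepsilon$.

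The function $\Phi$ extends holomorphically to a complex neighborhood of $[0,\bar q]^n\times[0,\bar\varepsilon]$. So the left-hand side of (\ref{eq:nl}) is an analytic map into $\mathcal H^\infty$ near each $(\bQ(\varepsilon),\varepsilon)$, and its derivative in $\bQ$ is invertible. By the analytic implicit function theorem in Banach spaces (Deimling, 1985, Section 15), $\bQ(\varepsilon)$ is real analytic on $[0,\bar\varepsilon]$, endpoints included. Hence so is every moment of the bounded vector $(P,\bQ)$.

Now take two structures that generate the same data, and mark the second with tildes. The support of $\varepsilon$ has an accumulation point in $[0,\bar\varepsilon]$. By the identity theorem, the two structures have the same moments, and hence the same distribution, of $(P,\bQ)$ at every $\varepsilon\in[0,\bar\varepsilon]$. At $\varepsilon=0$ we have
\begin{equation}
P=U,\qquad c_i(Q_i)=U-V_i . \label{eq:zero}
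\end{equation}
Since $U$ is nondegenerate and independent of $V_i$, the nonnegative variable $Q_i(0)$ is not almost surely zero.

By (\ref{eq:zero}), $\mu_U$ is the same in both structures. So $\E[(g-\tilde g)(\varepsilon Q^+)]=0$ for every $\varepsilon$. Suppose that $g\neq\tilde g$. Then $(g-\tilde g)(x)=\alpha x^j+O(x^{j+1})$ for some $j\geq1$ and $\alpha\neq0$. Dividing by $\varepsilon^j$ and letting $\varepsilon\to0$ gives $\alpha\E[Q^+(0)^j]=0$, a contradiction. Hence $g=\tilde g$.

At $\varepsilon=0$, the smallest median of $Q_i$ given $U=u$ is $c_i^{-1}(u-v_i)$, where $v_i$ is the largest median of $V_i$. This function of $u$ is the same in both structures and takes infinitely many values in $[0,\bar q]$. At each of these values, $c_i-\tilde c_i=\tilde v_i-v_i$. By analyticity $c_i-\tilde c_i$ is constant, and it vanishes at zero, so $c_i=\tilde c_i$. Then (\ref{eq:zero}) determines the joint distribution of $(U,\bV)$.

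Taking expectations in (\ref{eq:nl}) at a small $\varepsilon>0$ determines $\vartheta_i$, because its coefficient $\varepsilon\E[Q_ig'(\varepsilon Q^+)]$ is positive. Finally, (\ref{eq:nl}) gives $\E[(U-V_i)Q_i]=\E[Q_i\Phi_i(\bQ,\varepsilon)]$. Expected total surplus is therefore
\begin{equation*}
\E\left[\sum_i\Big(Q_i\Phi_i(\bQ,\varepsilon)-\int_0^{Q_i}c_i(q)\,dq\Big)-\int_0^{Q^+}g(\varepsilon q)\,dq\right],
\end{equation*}
which depends only on identified objects. \qed

\section*{References}
\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{1pt}}
\item Aryal, G., and F. Zincenko (2021): ``Empirical Framework for Cournot Oligopoly with Private Information,'' arXiv:2106.15035.
\item Bergemann, D., B. Brooks, and S. Morris (2022): ``Counterfactuals with Latent Information,'' \emph{American Economic Review}, 112, 343--368.
\item Bergemann, D., and S. Morris (2013): ``Robust Predictions in Games with Incomplete Information,'' \emph{Econometrica}, 81, 1251--1308.
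\item Bergman, D. J. (1978): ``The Dielectric Constant of a Composite Material: A Problem in Classical Physics,'' \emph{Physics Reports}, 43, 377--407.
\item Berry, S. T., and P. A. Haile (2014): ``Identification in Differentiated Products Markets Using Market Level Data,'' \emph{Econometrica}, 82, 1749--1797.
\item Bresnahan, T. F. (1982): ``The Oligopoly Solution Concept Is Identified,'' \emph{Economics Letters}, 10, 87--92.
\item Cherkaev, E. (2001): ``Inverse Homogenization for Evaluation of Effective Properties of a Mixture,'' \emph{Inverse Problems}, 17, 1203--1218.
\item Deimling, K. (1985): \emph{Nonlinear Functional Analysis}, Springer.
\item Golden, K., and G. Papanicolaou (1983): ``Bounds for Effective Parameters of Heterogeneous Media by Analytic Continuation,'' \emph{Communications in Mathematical Physics}, 90, 473--491.
\item Golub, B., and S. Morris (2017): ``Expectations, Networks, and Conventions,'' working paper.
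\item Golub, G. H., and G. Meurant (2010): \emph{Matrices, Moments and Quadrature with Applications}, Princeton University Press.
\item Grabovsky, Y. (2022): ``Reconstructing Stieltjes Functions from Their Approximate Values: A Search for a Needle in a Haystack,'' arXiv:2101.02775.
\item Grabovsky, Y., and N. Hovsepyan (2021): ``Optimal Error Estimates for Analytic Continuation in the Upper Half-Plane,'' \emph{Communications on Pure and Applied Mathematics}, 74, 140--171.
\item Grieco, P. L. E. (2014): ``Discrete Games with Flexible Information Structures: An Application to Local Grocery Markets,'' \emph{RAND Journal of Economics}, 45, 303--340.
\item Hsu, Y.-C., T. Li, C.-A. Liu, and H. Takahashi (2026): ``Testing for Monotone Equilibrium Strategies in Games of Incomplete Information,'' arXiv:2604.06643.
\item Lambert, N. S., G. Martini, and M. Ostrovsky (2018): ``Quadratic Games,'' NBER working paper.
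\item Lau, L. J. (1982): ``On Identifying the Degree of Competitiveness from Industry Price and Output Data,'' \emph{Economics Letters}, 10, 93--99.
\item Magnolfi, L., and C. Roncoroni (2023): ``Estimation of Discrete Games with Weak Assumptions on Information,'' \emph{Review of Economic Studies}, 90, 2006--2041.
\item Milton, G. W. (1981): ``Bounds on the Complex Permittivity of a Two-Component Composite Material,'' \emph{Journal of Applied Physics}, 52, 5286--5293.
\item Miyashita, M. (2026): ``Identification of Information Structures in Bayesian Games,'' arXiv:2403.11333, version of June 2026.
\item Miyashita, M., and T. Ui (2024): ``On the Pettis Integral Approach to Large Population Games,'' arXiv:2403.17605.
\item Radner, R. (1962): ``Team Decision Problems,'' \emph{Annals of Mathematical Statistics}, 33, 857--881.
\item Ransford, T. (1995): \emph{Potential Theory in the Complex Plane}, Cambridge University Press.
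\item Shapiro, C. (1986): ``Exchange of Cost Information in Oligopoly,'' \emph{Review of Economic Studies}, 53, 433--446.
\item Trefethen, L. N. (2020): ``Quantifying the Ill-Conditioning of Analytic Continuation,'' \emph{BIT Numerical Mathematics}, 60, 901--915.
\item Ui, T. (2016): ``Bayesian Nash Equilibrium and Variational Inequalities,'' \emph{Journal of Mathematical Economics}, 63, 139--146.
\item Vives, X. (2002): ``Private Information, Strategic Behavior, and Efficiency in Cournot Markets,'' \emph{RAND Journal of Economics}, 33, 361--376.
\end{list}

\end{document}
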